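# Variance Reduction by Moment Matching: Entropy-Regularized Adversarial Prediction in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial prediction trains a classifier for a multivariate metric through a game over the $2^n$ labelings of the training set. The known polynomial reformulations have $n^2$ variables, and their solvers update all of them at every step. We show that this cost can be avoided for a class of metrics that are affine in the number of true positives, including the $F_\beta$-score, Matthews correlation and Cohen's kappa. Consider linear classifiers with $d$ features of bounded norm, weight decay $\lambda>0$, and a binary-entropy regularizer of weight $\mu>0$ on both players. We reach expected suboptimality $\epsilon$ in time nearly linear in the size of the data, plus $d\cdot\mathrm{poly}(1/\lambda,1/\mu,\log(n/\epsilon))$. For fixed $\lambda$ and $\mu$, training therefore costs as much as reading the data, up to powers of $\log(n/\epsilon)$. The key fact is that the game is controlled by per-example losses that are analytic in a strip whose width does not depend on $n$. Without the entropy, we solve the game in time $\tilde O(n+\min\{n^3,\epsilon^{-3/2}\})$. The results are theoretical, and the polynomial above has a large degree.

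## 1 Introduction

Classifiers are often judged by measures, such as the F-score, that are defined on a whole sample and are not averages over examples. Adversarial prediction [2] trains for such a measure directly. The learner plays against an opponent who may relabel the data as long as the feature statistics are preserved. The resulting objective is convex, but each evaluation requires solving a game with $2^n$ strategies per player.

The first solver generated strategies one at a time, with no polynomial bound on their number [2]. Shi, Zhang and Yu [1] reduced the F-score game to $n^2$ marginal probabilities. They added an entropic regularizer and obtained a linear rate by stochastic variance reduction with Bregman divergences. Each of their steps solves a proximal problem over all the marginals, at cost $O(n^2)$. Fathony and Kolter [3] extended the reformulation to metrics that are affine in the number of true positives, and solved it by ADMM at cubic cost per iteration. Mirror-prox over marginal polytopes has also been used [4]. The quadratic size looks intrinsic, since an exactly calibrated convex surrogate for the F-score needs dimension of order $n^2$ [5].

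For losses that do average over examples, much more is possible. SVRG [6] takes time $O((n+\kappa)d\log(1/\epsilon))$, where the condition number $\kappa$ does not grow with $n$. Its extensions to saddle points and non-separable losses [7, 8, 9] assume a proximal operator for the dual variable, and in our setting that operator is the expensive part. Minibatch surrogates [10] have a bias that decays only polynomially in the batch size. To our knowledge, no linearly convergent method for adversarial F-score training had subquadratic cost, even for a single step.

Our main result (Theorem 1) gives a bound of the SVRG form. Let $N$ be $n$ plus the number of nonzero features in the data. Under Assumption 1 on the metric, and for features of norm at most one, we minimize the regularized objective to expected accuracy $\epsilon$ in time

$$O\Big(N\log n\,\log^2\tfrac{2}{\lambda\epsilon}\Big)+d\cdot\mathrm{poly}\Big(\tfrac1\lambda,\tfrac1\mu,\log\tfrac n\epsilon\Big). \tag{1}$$

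The proof has three steps.

1. Dualizing the cardinality constraints splits the game over examples. The resulting per-example losses are analytic in a strip of width $\Omega(\mu^2)$, whatever $n$ is. So polylogarithmically many moments of the scores determine the value of the game.
2. A game on $m$ weighted examples can be solved in time polynomial in $m$ and $\log n$.
3. We reduce variance by reweighting a random subsample so that it matches these moments, and their gradients, at a pivot. The error of the small problem is then quadratic in the distance to the pivot, and each epoch halves the gap.

Several tools are borrowed. Threshold multipliers are familiar from conditional value-at-risk [11], and polynomial sufficient statistics from generalized linear models [12]. Fast moment matching is due to [13, 14], and its unbiased form follows [15]. It was used to accelerate gradient descent in [16]. Repeatedly solving a corrected subsample is the idea behind [17]. Our low-rank expansion is the elementary one of multipole methods [18], and we solve games from best responses as in [21].

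Our regularizer is not identical to that of [1], although both perturb the objective by $O(\mu\log n)$. For the objective with no entropy we prove weaker bounds (Theorem 2), which are nearly linear only at moderate accuracy. Section 3 reformulates the game, Section 4 gives the algorithm, and Section 5 treats the unregularized case. Proofs are in the appendices.

## 2 Preliminaries

Let $H(t)=-t\ln t-(1-t)\ln(1-t)$ and $\sigma(t)=1/(1+e^{-t})$. Norms are Euclidean. Time means the expected number of operations on real numbers, with $\exp$, $\ln$, square roots and random draws at unit cost. The notation $\tilde O$ hides powers of the logarithms of $n$, $d$, $1/\lambda$, $1/\epsilon$ and the largest score. Throughout, $n\ge2$ and $\lambda,\epsilon\in(0,1]$.

We use two known tools. The first combines the cutting-plane method of [19] with accuracy certificates [20].

**Lemma 1.** *Let $B\ge1$, $\delta\in(0,1)$ and $L=\log(2rB/\delta)$. Suppose an oracle answers each $\xi\in[-B,B]^r$ with a vector of norm at most $B$. With $O(rL)$ queries $\xi_t$, answered by $v_t$, and $r^3L^{O(1)}$ further time, one can find a probability vector $\gamma$ such that*
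$$\textstyle\sum_t\gamma_t\langle v_t,\xi_t-\xi\rangle\le\delta\qquad\text{for all }\xi\in[-B,B]^r.$$

The second is a randomized form of Carathéodory's theorem [13, 14, 15].

**Lemma 2.** *Let $\Psi_1,\dots,\Psi_{n'}\in\mathbb R^M$ have first coordinate $1$. One can draw weights $w\ge0$, at most $M$ of them nonzero, with $\mathbb Ew_i=1$ and $\sum_iw_i\Psi_i=\sum_i\Psi_i$. This takes $O(1+\log n')$ rounds. Each round computes weighted sums of the $\Psi_i$ over at most $2M$ disjoint sets and uses $\mathrm{poly}(M)$ further time.*

## 3 Adversarial Prediction as a Sum over Examples

Let $y,z\in\{0,1\}^n$ be the labelings of the predictor and the adversary. Write $k=|y|$, $l=|z|$, $t=\langle y,z\rangle$ and $\omega_k=k(n-k)/n$.

**Assumption 1.** The metric takes values in $[-1,1]$ and equals $g_{kl}t+h_{kl}$. If $k$ or $l$ is $0$ or $n$, then $t=kl/n$, and we take $g_{kl}=0$. Moreover:

(a) $|g_{kl}|\sqrt{\omega_k\omega_l}\le\Gamma$ for a constant $\Gamma\ge1$.

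(b) The set $\{0,\dots,n\}$ is divided into $O(\log n)$ given intervals, including $\{0\}$ and $\{n\}$. For every $\delta>0$, on each product of two intervals, $g$ and $h$ are within $\delta$ of polynomials in $(k,l)$ of degree $O(\log(n/\delta))$. These polynomials are computable in time $\mathrm{polylog}(n/\delta)$ and have coefficients of size at most $2^{\mathrm{polylog}(n/\delta)}$.

The following metrics qualify, with any constant in $[-1,1]$ assigned to $0/0$.

| Metric | Formula | $\Gamma$ |
|---|---|---|
| $F_\beta$-score, $\beta$ fixed | $(1+\beta^2)t/(k+\beta^2l)$ | $(1+\beta^2)/(2\beta)$ |
| Geometric mean of precision and recall | $t/\sqrt{kl}$ | $1$ |
| Matthews correlation | $(nt-kl)/\sqrt{k(n-k)l(n-l)}$ | $1$ |
| Cohen's kappa | $2(nt-kl)/(k(n-l)+l(n-k))$ | $1$ |

Condition (a) follows from the inequality of arithmetic and geometric means. For (b), choose intervals on which $k$ and $n-k$ each vary by at most a factor of two. Each denominator is $Q$ or $\sqrt Q$, where $Q$ has degree at most four and nonnegative coefficients in $k,n-k,l,n-l$. On a product of intervals, either $Q$ vanishes identically or $\bar Q/16\le Q\le\bar Q$ for a constant $\bar Q$. In the latter case the binomial series in $1-Q/\bar Q$ converges geometrically.

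We need the game on weighted samples. A *weighted sample* consists of scores $u_1,\dots,u_m\in\mathbb R$ and weights $w_j>0$ with $\sum_jw_j=n$. Points of weight zero are dropped. An *action* is a pair $(k,y)$ with $k\in\{0,\dots,n\}$, $y\in[0,1]^m$ and $\sum_jw_jy_j=k$. Its entropy is
$$\Omega(k,y)=\frac1{\omega_k}\sum_jw_jH(y_j),$$
taken to be zero for $k\in\{0,n\}$. For $\mu\in[0,1]$, the predictor minimizes and the adversary maximizes

$$\Lambda(k,y;l,z)=\frac1n\sum_jw_ju_jz_j-g_{kl}\sum_jw_jy_jz_j-h_{kl}+\mu\Omega(l,z)-\mu\Omega(k,y). \tag{2}$$

Let $V_\mu(w,u)$ be the value over mixtures of actions. An *$\epsilon$-equilibrium* is a pair of mixtures with duality gap at most $\epsilon$.

For $w=\mathbf 1$ and $\mu=0$, this is the original game on $2^n$ labelings, as observed in [1, 3]. Indeed, the payoff is affine in $y$ for fixed $k$, and every action is the mean of a random labeling with exactly $k$ ones. Systematic sampling draws such a labeling in time $O(n)$.

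Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ with $\|x_i\|\le1$. Let $\tilde y\in\{0,1\}^n$ be the observed labels, and put $\bar x=X\tilde y/n$. The training objective is

$$J_\mu(\theta)=\frac\lambda2\|\theta\|^2-\langle\theta,\bar x\rangle+V_\mu(\mathbf 1,X'\theta). \tag{3}$$

Here $J_0$ is the objective of adversarial prediction with weight decay. By concavity, $0\le\Omega(k,y)\le nH(k/n)/\omega_k\le2\ln(en)$, so $|J_\mu-J_0|\le2\mu\ln(en)$.

The value $V_\mu(w,u)$ is a maximum of affine functions of $u$ whose $j$th slope lies in $[0,w_j/n]$. So the last two terms of (3) form a convex $2$-Lipschitz function of $\theta$, and the minimizer has norm at most $2/\lambda$. The same holds for any weights in place of $\mathbf 1$.

### 3.1 Per-example losses

Let $\mathcal F_\rho$ be the set of functions $f$ that are holomorphic on the strip $|\operatorname{Im}u|<\rho$, are real on the real line, and satisfy $|f'|\le1$ on the strip.

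**Proposition 1.** *Let Assumption 1 hold, let $\mu\in(0,1]$, and put $\rho=\mu^2/(4\Gamma)$. Any two weighted samples satisfy*

$$|V_\mu(w,u)-V_\mu(w',u')|\le\sup_{f\in\mathcal F_\rho}\Big|\frac1n\sum_jw_jf(u_j)-\frac1n\sum_jw'_jf(u'_j)\Big|. \tag{4}$$

Thus the game value, although it is not an average, changes no more than an average of very smooth losses does.

To use this, cut the range of the scores into bins of length at most $\rho$. For $u$ in a bin with center $c$, let $\tau=(u-c)/\rho\in[-\frac12,\frac12]$. Cauchy's estimates bound the Taylor coefficients of $f'$ in the variable $\tau$ by one. Hence

$$\text{on each bin, $f$ and $f'$ are within $2^{-D}$ of polynomials of degree $D$ in $\tau$.} \tag{5}$$

They also give $|f''|\le1/\rho$ and $|f'''|\le2/\rho^2$ on the real line. In particular, the power sums $\sum_jw_j\tau_j^a$ in each bin, for $a\le D$, determine the value of the game to within $2^{1-D}$.

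### 3.2 Games on few weighted examples

A weighted game on $m$ points still has $n+1$ cardinalities per player. They need not be enumerated.

**Proposition 2.** *Let Assumption 1 hold, and consider $m$ weighted points.*

*(i) If $\mu=0$, an $\epsilon$-equilibrium mixing $\tilde O(m)$ actions can be found in time $\tilde O(m^3)$.*

*(ii) Suppose the points have features in the unit ball of $\mathbb R^d$, forming the columns of $X$, and let $\|\bar x\|\le1$. An $\epsilon$-minimizer of $\frac\lambda2\|\theta\|^2-\langle\theta,\bar x\rangle+V_\mu(w,X'\theta)$ can be found in time $\tilde O((m+d)^3)$ if $\mu=0$, and in time $\mathrm{poly}(m,d,\log(n/(\lambda\epsilon)))$ if $0<\mu\le1$.*

## 4 Variance Reduction for the Regularized Game

SVRG adds a correction to a sampled gradient so that it is exact at the pivot. We put the correction into the weights of a subsample instead. The small problem is then itself an adversarial prediction problem, so it is convex and Proposition 2 applies to it.

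Set $\delta=\epsilon/20$, $R=3/\lambda$ and $D=\lceil\log_2(6R/\delta)\rceil$. Cut $[-R,R]$ into $\lceil2R/\rho\rceil$ equal bins. The integers $K$ and $\nu$ are specified in Appendix B, and both are $\mathrm{poly}(1/\lambda,1/\mu,\log(2/\epsilon))$.

**Algorithm 1: variance reduction by moment matching**

Start from $\theta^0=0$. For epochs $s=1,2,\dots$:

1. Set the pivot $\tilde\theta=\theta^{s-1}$. Compute each score $\tilde u_i=\langle\tilde\theta,x_i\rangle$, its bin, and its offset $\tau_i$ in that bin.
2. Let $E$ be the span of $\tilde\theta$, $\bar x$, $K$ independent uniformly sampled examples, and the vectors $\sum_{i\in\text{bin}}\tau_i^ax_i$ for all bins and all $0\le a\le D$. Let $\Pi$ be the orthogonal projection onto $E$.
3. Split each bin into as few groups of at most $\lceil n/\nu\rceil$ examples as possible. Independently in each group, draw weights by Lemma 2 for $\Psi_i=(\tau_i^a,\ \tau_i^a\Pi x_i)_{a=0}^D$, written in an orthonormal basis of $E$.
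4. Use Proposition 2 within $E$ to find a $\delta$-minimizer $\theta^s$ of
$$\hat J(\theta)=\tfrac\lambda2\|\theta\|^2-\langle\theta,\bar x\rangle+V_\mu(w,X'\Pi\theta).$$

Since $\bar x\in E$, we have $\hat J(\Pi\theta)\le\hat J(\theta)$, so restricting step 4 to $E$ loses nothing. Strong convexity gives $\|\theta^s\|\le2/\lambda+\sqrt{2\delta/\lambda}\le R$, so the scores always lie in the bins.

The next lemma plays the role of the variance bound in SVRG.

**Lemma 3.** *Let Assumption 1 hold and let $\mu\in(0,1]$. Given the pivot, with probability at least $1-\lambda\delta/15$,*

$$|\hat J(\theta)-J_\mu(\theta)|\le\frac\lambda{16}\|\theta-\tilde\theta\|^2+\delta\qquad\text{for all }\|\theta\|\le R. \tag{6}$$

**Theorem 1.** *Let Assumption 1 hold, let $\|x_i\|\le1$, and let $\lambda,\mu,\epsilon\in(0,1]$. For every $s$, Algorithm 1 satisfies*
$$\mathbb E\,J_\mu(\theta^s)-\min J_\mu\le\frac{15}\lambda\,2^{-s}+\frac\epsilon2 .$$
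*With $N=n+\mathrm{nnz}(X)$, each epoch takes time*
$$O\Big(N\log n\,\log\tfrac2{\lambda\epsilon}\Big)+d\cdot\mathrm{poly}\Big(\tfrac1\lambda,\tfrac1\mu,\log\tfrac n\epsilon\Big).$$
*Hence expected suboptimality $\epsilon$ is reached in time (1).*

The theorem makes no distributional assumption on the data. The leading term of (1) does not depend on $\mu$ and depends on $\lambda$ only through a logarithm.

## 5 Application to the Unregularized Game

When $\mu=0$, the strip in Proposition 1 collapses. We can still replace polynomial approximation by linear interpolation. An adaptive grid of $\tilde O(\epsilon^{-1/2})$ scores suffices, and the range of the scores enters only through a logarithm.

**Theorem 2.** *Let Assumption 1 hold and let $\mu=0$.*

*(i) For any scores $u\in\mathbb R^n$, an $\epsilon$-equilibrium of the game with unit weights can be found in time*
$$O(n\log n)+\tilde O(\min\{n^3,\epsilon^{-3/2}\}).$$
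*A labeling can then be sampled from either strategy in time $\tilde O(n)$.*

*(ii) If $\|x_i\|\le1$, an $\epsilon$-minimizer of $J_0$ can be found in time*
$$\tilde O\big(\min\{(n+d)^3,\ \ d(N+\epsilon^{-3/2})+d^3\}\big).$$

Part (i) supplies the predictor's strategy at test time. It takes nearly linear time for all $\epsilon\ge n^{-2/3}$, which includes the usual sampling accuracy $n^{-1/2}$.

## 6 Conclusions and Future Work

For the metrics of Assumption 1, bounded features and fixed regularization, adversarial prediction can be trained at a linear rate in nearly linear time. The $n^2$ marginals are never formed.

We have not optimized the polynomial in (1), and we report no experiments. A practical method would need a cheaper solver in step 4. We do not know whether the unregularized game can be solved in time $n\cdot\mathrm{polylog}(n/\epsilon)$. Our decomposition also excludes metrics that are not affine in the number of true positives, such as the Jaccard index.

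## A Proofs for Sections 2 and 3.1

**Proof of Lemma 1.** The method of [19] takes an oracle that answers each query by a halfspace with the query point on its boundary. After $O(r\log(rB/\varrho))$ queries and $r^3\log^{O(1)}(rB/\varrho)$ expected time, the intersection of the box with the returned halfspaces contains no ball of radius $\varrho$.

Take $\varrho=\delta/(4B\sqrt r)$. Answer $\xi_t$ with $\{\xi:\langle v_t,\xi_t-\xi\rangle\ge0\}$, and answer queries outside the box with a halfspace containing the box. If some $v_t=0$, put all the mass of $\gamma$ on $t$.

Suppose a point $\xi$ of the box had $\langle v_t,\xi_t-\xi\rangle>\delta/2$ for all $t$. Then every point of the box within distance $\delta/(2B)$ of $\xi$ would satisfy all the cuts. These points contain a ball of radius $\varrho$, a contradiction. By the minimax theorem, some $\gamma$ therefore satisfies the claim with $\delta/2$. Finding it is a linear program with $O(rL)$ variables and constraints, which an interior-point method solves to accuracy $\delta/2$ in time $r^3L^{O(1)}$. ∎

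**Proof of Lemma 2.** Start with unit weights. While more than $M$ weights are nonzero, split the support into $2M$ nearly equal chunks, or into singletons if it has fewer than $2M$ points. Compute the weighted sum of each chunk, and give each chunk a multiplier equal to one.

While more than $M$ multipliers are positive, find a linear dependence among the corresponding sums. It has coefficients of both signs, because the first coordinates are positive. Move the multipliers along it, forwards or backwards, until one vanishes. Choose the direction at random so that the expected move is zero. Finally, scale the weights in each chunk by its multiplier.

The total sum is preserved, and each weight is a martingale. Each round either finishes or removes at least a third of the support. ∎

Proposition 1 follows from the next two lemmas, applied to the two samples in both orders. In this appendix, sums over $k$ and $l$ run from $1$ to $n-1$ unless indicated.

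Let $\zeta=(p,b,q,a)$, where $p,q$ are distributions on $\{0,\dots,n\}$ and $a,b\in\mathbb R^{n-1}$. For $u\in\mathbb R$ define

$$\begin{aligned}f_\zeta(u)=q_nu+\min_{y\in[0,1]^{n-1}}\max_{z\in[0,1]^{n-1}}\Big\{&\sum_lq_l\Big[(u-b_l)z_l+\frac{n\mu}{\omega_l}H(z_l)\Big]\\&+\sum_kp_k\Big[a_ky_k-\frac{n\mu}{\omega_k}H(y_k)\Big]-n\sum_{k,l}p_kq_lg_{kl}y_kz_l\Big\}.\end{aligned}\tag{7}$$

**Lemma 4.** *For any two weighted samples there is a $\zeta$ such that*
$$V_\mu(w,u)-V_\mu(w',u')\le\frac1n\sum_jw_jf_\zeta(u_j)-\frac1n\sum_jw_j'f_\zeta(u_j').$$

*Proof.* The payoff is convex in $y$ for fixed $k$ and concave in $z$ for fixed $l$. So each player may use just one action per cardinality. A predictor strategy is then a distribution $p$ together with vectors $y_{\cdot k}$, and an adversary strategy is $q$ together with vectors $z_{\cdot l}$.

In the variables $(p_k,p_ky_{jk})$ and $(q_l,q_lz_{jl})$, the strategy sets are polytopes, and the expected payoff $\Lambda$ is continuous and convex-concave. Hence an equilibrium $(p^*,y^*;q^*,z^*)$ exists. Relax the cardinality constraints by setting

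$$\mathcal L=\Lambda+\frac1n\sum_ka_kp_k\Big(\sum_jw_jy_{jk}-k\Big)-\frac1n\sum_lb_lq_l\Big(\sum_jw_jz_{jl}-l\Big).$$

For fixed $\zeta$, with all $y_{jk},z_{jl}$ ranging freely over $[0,1]$, this separates over $j$:

$$\mathcal L_{w,u}(\zeta):=\min_y\max_z\mathcal L=\frac1n\sum_jw_jf_\zeta(u_j)-\sum_{k,l=0}^np_kq_lh_{kl}-\frac1n\sum_kka_kp_k+\frac1n\sum_llb_lq_l .$$

Only the first term depends on the sample.

The predictor's problem against $(q^*,z^*)$ is convex, and its cardinality constraints are linear in the variables above. The point with $p$ uniform and $y_{jk}=k/n$ satisfies them and lies in the relative interior of the relaxed set. So a Lagrange multiplier $a^*$ exists [22, Theorem 28.2]. The term involving $b$ vanishes at $(q^*,z^*)$. It follows that
$$\mathcal L_{w,u}(p,b,q^*,a^*)\ge V_\mu(w,u)\qquad\text{for all }p,b.$$
The symmetric argument for the second sample gives $p',b'$ with
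$$\mathcal L_{w',u'}(p',b',q,a)\le V_\mu(w',u')\qquad\text{for all }q,a.$$
Take $\zeta=(p',b',q^*,a^*)$ and subtract. ∎

**Lemma 5.** *If $\mu\in(0,1]$ and $\rho=\mu^2/(4\Gamma)$, every $f_\zeta$ extends to a member of $\mathcal F_\rho$.*

*Proof.* Discard indices with $p_k=0$ or $q_l=0$. For real $u$, the saddle point in (7) is unique, because $H$ is strictly concave. It is interior, because $H$ has infinite slope at $0$ and $1$. With $y_k=\sigma(\alpha_k)$ and $z_l=\sigma(\beta_l)$, it is characterized by

$$\alpha_k=\frac{\omega_k}\mu\Big(\sum_lq_lg_{kl}\sigma(\beta_l)-\frac{a_k}n\Big),\qquad\beta_l=\frac{\omega_l}\mu\Big(\frac{u-b_l}n-\sum_kp_kg_{kl}\sigma(\alpha_k)\Big). \tag{8}$$

Let $\mathcal S$ be the set of complex solutions $(u,\alpha,\beta)$ of (8) with $|\operatorname{Im}u|<\rho$ and all $|\operatorname{Im}\alpha_k|,|\operatorname{Im}\beta_l|\le1$. If $|\operatorname{Im}x|\le1$, then $e^{\pm x}$ have positive real part. Since $\sigma'(x)=1/(2+e^x+e^{-x})$, this gives

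$$|\sigma(x)|\le1,\qquad0<\operatorname{Re}\sigma'(x)\le\tfrac12. \tag{9}$$

*The imaginary parts are small.* Consider a point of $\mathcal S$. Integrating $\sigma'$ vertically gives $\operatorname{Im}\sigma(\alpha_k)=d_k\operatorname{Im}\alpha_k$ and $\operatorname{Im}\sigma(\beta_l)=e_l\operatorname{Im}\beta_l$, with $d_k,e_l\in(0,\frac12]$. Put
$$A_k=\frac{\operatorname{Im}\alpha_k}{\sqrt{\omega_k}},\qquad B_l=\frac{\operatorname{Im}\beta_l}{\sqrt{\omega_l}},\qquad G_{kl}=g_{kl}\sqrt{\omega_k\omega_l},\qquad\phi_l=\frac{\sqrt{\omega_l}\operatorname{Im}u}{n\mu}.$$
Then $|G_{kl}|\le\Gamma$ and $|\phi_l|\le\phi:=|\operatorname{Im}u|/(\mu\sqrt n)$. The imaginary part of (8) reads

$$A_k=\frac1\mu\sum_lG_{kl}q_le_lB_l,\qquad B_l=\phi_l-\frac1\mu\sum_kG_{kl}p_kd_kA_k. \tag{10}$$

Multiply these by $p_kd_kA_k$ and $q_le_lB_l$ respectively, and sum. The terms with $G$ cancel, and Cauchy–Schwarz gives
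$$W^2:=\sum_kp_kd_kA_k^2+\sum_lq_le_lB_l^2=\sum_lq_le_lB_l\phi_l\le\phi W.$$
Thus $W\le\phi$. Applying Cauchy–Schwarz in (10) now gives $|A_k|\le\Gamma\phi/\mu$ and $|B_l|\le\phi+\Gamma\phi/\mu$. As $\omega_k\le n$,

$$|\operatorname{Im}\alpha_k|,\ |\operatorname{Im}\beta_l|\le\frac{2\Gamma|\operatorname{Im}u|}{\mu^2}\le\frac12. \tag{11}$$

*The Jacobian in $(\alpha,\beta)$ is invertible on $\mathcal S$.* Let $(\dot\alpha,\dot\beta)$ be in its kernel, and put $\dot y_k=\sigma'(\alpha_k)\dot\alpha_k$ and $\dot z_l=\sigma'(\beta_l)\dot\beta_l$. Linearizing (8) gives
$$\sum_k\frac{p_k}{\omega_k}\overline{\dot y_k}\dot\alpha_k+\sum_l\frac{q_l}{\omega_l}\overline{\dot z_l}\dot\beta_l=\frac1\mu\sum_{k,l}p_kq_lg_{kl}\big(\overline{\dot y_k}\dot z_l-\overline{\dot z_l}\dot y_k\big).$$
The right side is purely imaginary. By (9), the left side has positive real part unless $\dot\alpha=0$ and $\dot\beta=0$.

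*Continuation.* By (11) and the implicit function theorem, the projection of $\mathcal S$ to $u$ is a local biholomorphism. It is proper, because $|\sigma|\le1$ and (8) bound the solutions over any compact set of $u$. It is therefore a covering of the strip.

For real $u$, (11) forces the solution to be real, so there is exactly one. The covering thus has one sheet, and $\beta(u)$ is holomorphic on the strip. On the real line, the envelope theorem gives
$$f_\zeta'(u)=q_n+\sum_lq_l\,\sigma(\beta_l(u)).$$
The right side is holomorphic on the strip, and has modulus at most one by (9). A primitive of it is the required extension. ∎

## B Rates for Algorithm 1 in Section 4

Let $d'=\dim E\le2+K+(D+1)\lceil2R/\rho\rceil$ and $\delta'=\lambda\delta/30$. For a sufficiently large absolute constant $C$, set

$$K=\Big\lceil\frac{C\ln(1/\delta')}{(\lambda\rho)^4}\Big\rceil,\qquad\nu=\Big\lceil\frac C{(\lambda\rho)^2}\Big(\frac R{\lambda\rho^2}+d'\ln\frac R{\lambda\rho}+\ln\frac1{\delta'}\Big)\Big\rceil .$$

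**Proof of Lemma 3.** By Proposition 1, it suffices to bound
$$\Big|\frac1n\sum_if(\langle\theta,x_i\rangle)-\frac1n\sum_iw_if(\langle\Pi\theta,x_i\rangle)\Big|$$
uniformly over $f\in\mathcal F_\rho$ and $\|\theta\|\le R$. Write $\theta-\tilde\theta=\Delta+\Delta^\perp$, with $\Delta=\Pi\theta-\tilde\theta\in E$ and $\Delta^\perp=\theta-\Pi\theta\perp E$.

*The error from projecting.* Let $\Sigma=XX'/n$, and let $\hat\Sigma$ be the average of $xx'$ over the $K$ sampled examples. The Frobenius norm $\|\Sigma-\hat\Sigma\|_F$ has mean at most $K^{-1/2}$, and changing one sample changes it by at most $2/K$. By McDiarmid's inequality, it is at most $(\lambda\rho/32)^2$ with probability at least $1-\delta'$. On this event, since $\hat\Sigma\Delta^\perp=0$,

$$\frac1n\sum_i|\langle\Delta^\perp,x_i\rangle|\le\langle\Delta^\perp,\Sigma\Delta^\perp\rangle^{1/2}\le\frac{\lambda\rho}{32}\|\theta-\tilde\theta\|. \tag{12}$$

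By the mean value theorem,
$$f(\langle\theta,x_i\rangle)-f(\langle\Pi\theta,x_i\rangle)=f'(\xi_i)\langle\Delta^\perp,x_i\rangle,\qquad|\xi_i-\tilde u_i|\le\|\theta-\tilde\theta\|.$$
By (5), $f'(\xi_i)$ is within $\|\theta-\tilde\theta\|/\rho+2^{-D}$ of a degree-$D$ polynomial in $\tau_i$ whose coefficients depend only on $f$ and the bin. That polynomial contributes zero to the sum over $i$, because $\Delta^\perp$ is orthogonal to the vectors in step 2. Using (12) and $\|\Delta^\perp\|\le R$,

$$\Big|\frac1n\sum_i\big[f(\langle\theta,x_i\rangle)-f(\langle\Pi\theta,x_i\rangle)\big]\Big|\le\frac\lambda{32}\|\theta-\tilde\theta\|^2+2^{-D}R. \tag{13}$$

*The error from reweighting.* Condition on $E$. Taylor's formula gives

$$f(\langle\Pi\theta,x_i\rangle)=f(\tilde u_i)+f'(\tilde u_i)\langle\Delta,\Pi x_i\rangle+\int_0^1(1-t)f''(\langle\tilde\theta+t\Delta,x_i\rangle)\langle\Delta,x_i\rangle^2\,dt. \tag{14}$$

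Multiply by $(w_i-1)/n$ and sum over $i$, noting that $\frac1n\sum_i|w_i-1|\le2$. By (5) and the moments matched in step 3, the first two terms contribute at most $2^{1-D}(1+2R)$ in absolute value.

For the third term, let $\mathcal G$ be the class of functions
$$\psi(x)=f''(\langle\vartheta,x\rangle)\langle v,x\rangle^2$$
on the unit ball, with $f\in\mathcal F_\rho$, $\vartheta,v\in E$, $\|\vartheta\|\le R$ and $\|v\|\le1$. Put $Z(\psi)=\frac1n\sum_i(w_i-1)\psi(x_i)$.

On $[-R,R]$, the function $f''$ is bounded by $1/\rho$ and is $(2/\rho^2)$-Lipschitz. The standard covers of Lipschitz functions and Euclidean balls give a $(\lambda/64)$-net of $\mathcal G$ in the supremum norm, whose size has logarithm
$$O\Big(\frac R{\lambda\rho^2}+d'\ln\frac R{\lambda\rho}\Big).$$

If $n\le\nu$, all groups are singletons, so $w=\mathbf 1$ and $Z=0$. Otherwise each group has at most $2n/\nu$ examples. For fixed $\psi$, the groups contribute independent mean-zero terms to $Z(\psi)$. A group of size $n'$ keeps its total weight, so its term is at most $2n'/(n\rho)$ in absolute value. The squares of these bounds sum to at most $8/(\nu\rho^2)$. Hoeffding's inequality gives
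$$\Pr\big(|Z(\psi)|>\lambda/32\big)\le2\exp\big(-\nu\lambda^2\rho^2/2^{14}\big).$$
By a union bound over the net, with probability at least $1-\delta'$,
$$\sup_{\psi\in\mathcal G}|Z(\psi)|\le\frac\lambda{32}+2\cdot\frac\lambda{64}=\frac\lambda{16}.$$
The third term of (14) then contributes at most $\frac\lambda{32}\|\Delta\|^2$.

Together with (13), the total error is at most $\frac\lambda{16}\|\theta-\tilde\theta\|^2+2^{-D}(2+5R)$. The last term is at most $\delta$. ∎

**Proof of Theorem 1.** Let $\theta^*$ minimize $J_\mu$, and put $e_s=J_\mu(\theta^s)-J_\mu(\theta^*)$. Strong convexity gives $\lambda\|\theta^s-\theta^*\|^2\le2e_s$. When (6) holds, apply it at $\theta^s$ and at $\theta^*$, and use $\hat J(\theta^s)\le\hat J(\theta^*)+\delta$:

$$\begin{aligned}e_s&\le\frac\lambda{16}\big(\|\theta^s-\tilde\theta\|^2+\|\theta^*-\tilde\theta\|^2\big)+3\delta\\&\le\frac\lambda{16}\big(2\|\theta^s-\theta^*\|^2+3\|\theta^*-\tilde\theta\|^2\big)+3\delta\ \le\ \frac14e_s+\frac38e_{s-1}+3\delta.\end{aligned}$$

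So $e_s\le\frac12e_{s-1}+4\delta$ on that event. In every case, including $s=0$, the bound $\|\theta^s\|\le R$ gives
$$e_s\le\frac\lambda2R^2+2\Big(R+\frac2\lambda\Big)\le\frac{15}\lambda.$$
Lemma 3 therefore yields $\mathbb Ee_s\le\frac12\mathbb Ee_{s-1}+5\delta$. Iterating proves the rate, since $10\delta=\epsilon/2$.

For the running time, write $\mathcal P$ for any polynomial in $1/\lambda$, $1/\mu$ and $\log(n/\epsilon)$. Steps 1 and 2 take time $O(ND)+d\mathcal P$, including orthonormalization.

Step 3 has at most $\nu+\lceil2R/\rho\rceil$ groups, and uses Lemma 2 with $M=(D+1)(d'+1)$. We do not project every example. Instead we form the chunk sums in the original sparse coordinates and project only those sums. One round over all groups then costs $O(ND)+d\mathcal P$, and there are $O(\log n)$ rounds.

At most $M$ examples per group survive. Projecting them costs $d\mathcal P$, and Proposition 2(ii) in dimension $d'$ costs $\mathcal P$. Finally, $D=O(\log(2/(\lambda\epsilon)))$, and $\lceil\log_2(30/(\lambda\epsilon))\rceil$ epochs suffice. ∎

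## C Efficient Solver for Weighted Games

This appendix proves Proposition 2. Here $\delta$ is a small constant multiple of $\epsilon$.

### C.1 From best responses to an equilibrium

Replace $g$ and $h$ by the polynomials of Assumption 1(b), at accuracy $\delta/n$. This changes every payoff by at most $2\delta$.

Let $\psi(k)$ list the numbers $\mathbf 1[k\in I]\,k^a$, over all intervals $I$ and all exponents $a$ up to the degree of these polynomials. It has $\tilde O(1)$ entries. Now $g_{kl}=\langle\psi(k),C_g\psi(l)\rangle$ and $h_{kl}=\langle\psi(k),C_h\psi(l)\rangle$ for known matrices $C_g,C_h$. For actions $Y=(k,y)$ and $Z=(l,z)$, define
$$\varphi(Y)=\big(\psi(k),\,(y_j\psi(k))_j\big),\qquad\chi(Z)=\big(C_h\psi(l),\,(w_jz_jC_g\psi(l))_j\big).$$
These vectors have dimension $\tilde O(m)$, and

$$\Lambda(Y,Z)=b(Y)+c(Z)-\langle\varphi(Y),\chi(Z)\rangle, \tag{15}$$

where $b(Y)=-\mu\Omega(Y)$ and $c(Z)=\frac1n\sum_jw_ju_jz_j+\mu\Omega(Z)$.

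Following [21], apply Lemma 1 on a box containing all pairs $(\varphi(Y),\chi(Z))$. At a query $(\xi_t,\eta_t)$, compute

- an action $Z_t$ that maximizes $c(Z)-\langle\xi_t,\chi(Z)\rangle$ to within $\delta$, and
- an action $Y_t$ that maximizes $\langle\varphi(Y),\eta_t\rangle-b(Y)$ to within $\delta$.

Answer with $v_t=(\eta_t-\chi(Z_t),\ \varphi(Y_t)-\xi_t)$. Scaling the answers and the target accuracy by a common factor meets the norm condition of Lemma 1, with $L=\tilde O(1)$. For any actions $Y,Z$,

$$\begin{aligned}&\big\langle v_t,(\xi_t,\eta_t)-(\varphi(Y),\chi(Z))\big\rangle\\&\quad=\langle\varphi(Y_t)-\varphi(Y),\eta_t\rangle+\langle\xi_t,\chi(Z)-\chi(Z_t)\rangle+\langle\varphi(Y),\chi(Z_t)\rangle-\langle\varphi(Y_t),\chi(Z)\rangle\\&\quad\ge\Lambda(Y_t,Z)-\Lambda(Y,Z_t)-2\delta.\end{aligned}$$

So mixing the $Y_t$ and the $Z_t$ with weights $\gamma_t$ gives an $O(\delta)$-equilibrium. This takes $\tilde O(m)$ best responses and $\tilde O(m^3)$ further time.

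For part (ii), let the predictor also choose $\theta\in[-2/\lambda,2/\lambda]^d$. Add $\frac\lambda2\|\theta\|^2-\langle\theta,\bar x\rangle$ to $b$, and drop the score term from $c$. Append $\theta$ to $\varphi$, and append $-\frac1n\sum_jw_jz_jx_j$ to $\chi$. The dimension becomes $\tilde O(m+d)$, and the best response in $\theta$ is explicit. The payoff is convex in $\theta$, so $\sum_t\gamma_t\theta_t$ is an $O(\delta)$-minimizer of the objective.

It remains to compute best responses. The cases $k\in\{0,n\}$ are immediate. On every other interval $I$, either player must solve

$$\max_{k\in I}\ \max_{y\in[0,1]^m,\ \sum_jw_jy_j=k}\ \ c_0(k)+\sum_jc_j(k)y_j+\mu\Omega(k,y), \tag{16}$$

where the $c_j$ are known polynomials of degree $\tilde O(1)$.

### C.2 Best responses for $\mu=0$

For fixed $k$, (16) is a fractional knapsack problem. Rank the points by $c_j(k)/w_j$, breaking ties by index. Fix a point $j$. Let $T$ be the set of points ranked above it, and let $w_T$ be their total weight. If $w_T\le k\le w_T+w_j$, the optimum equals

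$$c_0(k)+\sum_{i\in T}c_i(k)+(k-w_T)\frac{c_j(k)}{w_j}. \tag{17}$$

Every $k$ satisfies this condition for some $j$.

As $k$ runs through $I$, each other point enters or leaves $T$ only $\tilde O(1)$ times, since its membership is decided by the sign of a polynomial. Sturm sequences and binary search locate these integers in time $\tilde O(1)$ per point. Sort them and sweep through $I$, maintaining $w_T$ and the polynomial $\sum_{i\in T}c_i$.

On each of the $\tilde O(m)$ resulting pieces, (17) is a polynomial to be maximized over an integer interval. It suffices to check the endpoints and the integers adjacent to roots of its derivative. This takes time $\tilde O(m)$ for each $j$, so (16) is solved exactly in time $\tilde O(m^2)$. With C.1, this proves both claims for $\mu=0$.

### C.3 Best responses for $\mu>0$

Let $\operatorname{sp}(x)=\ln(1+e^x)$. By Lagrange duality, the inner maximum in (16) equals $c_0(k)+\min_aU(k,a)$, where
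$$U(k,a)=ka+\frac\mu{\omega_k}\sum_jw_j\operatorname{sp}(r_j(k,a)),\qquad r_j(k,a)=\frac{\omega_k}\mu\Big(\frac{c_j(k)}{w_j}-a\Big).$$
Each $r_j$ is a polynomial in $(k,a)$.

Approximate $\operatorname{sp}$ uniformly to within $\delta/(20n)$ as follows. For $|x|$ above a threshold of order $\log(n/\delta)$, use $\max\{0,x\}$. Below it, use Taylor polynomials of degree $O(\log(n/\delta))$ on unit intervals. Since $\omega_k\ge\frac12$, the resulting function $\tilde U$ is within $\delta/10$ of $U$.

The breakpoints define $\tilde O(m)$ polynomials in two variables. These have polynomially many sign patterns, which can be listed in polynomial time [23]. On each pattern, $\omega_k\tilde U$ is a polynomial. So for a threshold $v$, the statement
$$\forall a:\ c_0(k)+\tilde U(k,a)\ge v$$
is a first-order formula of polynomial size in two real variables.

With a fixed number of variables, quantifier elimination takes a number of real operations polynomial in the size of the formula and the degrees [23]. It returns sign conditions on univariate polynomials in $k$. Sturm sequences then find an integer in $I$ that satisfies them, if there is one. Binary search on $v$ gives a cardinality $k$ that is optimal to within $\delta/2$.

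To recover $y$ for this $k$, put $y_j(a)=\sigma(r_j(k,a))$. We have $U(k,a)\ge|a|-\sum_{j\ge1}|c_j(k)|$ and $U(k,0)\le\sum_{j\ge1}|c_j(k)|+2n$, which bound the minimizer. Bisection therefore finds, in $\tilde O(1)$ steps, numbers $a<a'\le a+\delta/(2n)$ with
$$\sum_jw_jy_j(a)\ge k\ge\sum_jw_jy_j(a').$$
Take the convex combination of $y(a)$ and $y(a')$ that has total weight $k$. Each of these two vectors maximizes the Lagrangian at its own multiplier. By concavity and weak duality, the combination is within $n(a'-a)\le\delta/2$ of optimal.

Thus (16) is solved to accuracy $\delta$ in polynomial time, which completes the proof of Proposition 2. ∎

## D Proofs for Section 5

**Proof of Theorem 2(i).** We build a small weighted sample, solve its game, and transfer both strategies back. The grid follows the usual second-order principle for approximating convex functions [24]. Let $\eta=\epsilon/5$ and $u_{\max}=\max_i|u_i|$.

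*Buckets.* Sort the examples, and treat $u_i>0$ and $u_i\le0$ separately. We describe the positive side; the other side uses $|u_i|$ in the same way.

Scan in increasing order and form consecutive buckets. Bucket $b$ has $n_b$ examples, and its smallest and largest scores are $v_b$ and $v_b'$. Put
$$S_b=1+\frac1n\sum_{i\text{ in earlier buckets}}(1+u_i).$$
Extend the bucket for as long as

$$n_b(v_b'-v_b)\le\eta nS_b. \tag{18}$$

If $b$ is not the last bucket, then $(n_b+1)(v_{b+1}-v_b)>\eta nS_b$. Also $S_{b+1}-S_b\ge n_b(1+v_b)/n$. Hence
$$\Big(\frac{S_{b+1}}{S_b}-1\Big)\Big(\frac{1+v_{b+1}}{1+v_b}-1\Big)>\frac\eta2 .$$
So one of $S_b$ and $1+v_b$ grows by a factor of at least $1+\sqrt{\eta/2}$. Both are nondecreasing and lie in $[1,2+u_{\max}]$. There are therefore $O(\eta^{-1/2}\log(2+u_{\max}))$ buckets.

*The small game.* Let $\hat u\in\mathbb R^m$ list the distinct bucket endpoints. Then $m\le n$ and $m=\tilde O(\epsilon^{-1/2})$. Write each score in bucket $b$ as $u_i=(1-t_i)v_b+t_iv_b'$, with $t_i\in[0,1]$. These coefficients form a matrix $T\in[0,1]^{n\times m}$ with $T\mathbf 1=\mathbf 1$ and $T\hat u=u$. Put $w=T'\mathbf 1$. By Proposition 2(i), we can find an $(\epsilon/2)$-equilibrium for $(w,\hat u)$ in time $\tilde O(m^3)$.

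Let $\pi_j=\pi(\hat u_j)$ be the adversary's expected value of $z_j$. We may assume that $\pi$ is nondecreasing in the score. To arrange this, start with singleton blocks. Whenever two adjacent blocks violate monotonicity, merge them and replace each of the adversary's actions by its weighted average on the merged block. This does not decrease the expected score term. The averaging is self-adjoint with respect to $w$ and maps actions to actions, so it does not increase the predictor's best expected metric.

The metric term of any pair of actions lies in $[-1,1]$, because $\max\{0,k+l-n\}\le\sum_jw_jy_jz_j\le\min\{k,l\}$. The vector $z_j=\mathbf 1[\hat u_j>0]$ is an action, since its total weight is the number of positive scores. Comparing the adversary's strategy with this action gives

$$\frac1n\sum_{\hat u_j>0}w_j\hat u_j(1-\pi_j)+\frac1n\sum_{\hat u_j\le0}w_j|\hat u_j|\pi_j\le2+\frac\epsilon2\le3. \tag{19}$$

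*Transfer.* Lift each action $y$ of the small game to $Ty$, which has the same cardinality. Conversely, an action $z$ of the full game gives the action $z^\downarrow=\operatorname{diag}(w)^{-1}T'z$, and
$$\langle Ty,z\rangle=\sum_jw_jy_jz_j^\downarrow,\qquad\langle u,z\rangle=\sum_jw_j\hat u_jz_j^\downarrow .$$
So the lifted predictor concedes no more than it did in the small game. By the first identity with the roles exchanged, the lifted adversary can lose only through the score term. That loss is
$$\frac1n\Big(\sum_jw_j\hat u_j\pi_j-\langle u,T\pi\rangle\Big)=\frac1n\sum_b\sum_{i\in b}t_i(1-t_i)(v_b'-v_b)\big(\pi(v_b')-\pi(v_b)\big).$$

By (18), the positive buckets contribute at most $\frac\eta4\sum_bS_b(\pi(v_b')-\pi(v_b))$. Let $b(i)$ be the bucket of example $i$. Exchanging the order of summation and using monotonicity,
$$\begin{aligned}\sum_bS_b\big(\pi(v_b')-\pi(v_b)\big)&\le1+\frac1n\sum_{u_i>0}(1+u_i)\big(1-\pi(v'_{b(i)})\big)\\&\le2+\frac1n\sum_{\hat u_j>0}w_j\hat u_j(1-\pi_j)\ \le\ 5,\end{aligned}$$
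where the last step is (19). The other side is symmetric, with $\pi$ in place of $1-\pi$. The total loss is at most $5\eta/2=\epsilon/2$, so the lifted pair is an $\epsilon$-equilibrium.

To sample a labeling, draw an action, lift it, and apply systematic sampling. Since $T$ has at most two nonzeros per row, this takes time $\tilde O(n)$. ∎

**Proof of Theorem 2(ii).** The bound $\tilde O((n+d)^3)$ is Proposition 2(ii) with $w=\mathbf 1$.

For the other bound, apply Lemma 1 in the variable $\theta$ on $[-2/\lambda,2/\lambda]^d$, rescaling as in C.1. At a query $\theta_t$, use part (i) with scores $X'\theta_t$ and accuracy $\epsilon/2$. Answer with
$$v_t=\lambda\theta_t-\bar x+\tfrac1nXT\pi .$$
The payoff guaranteed by the computed adversary strategy is affine in the scores. It is at most $V_0$ everywhere, and is within $\epsilon/2$ of $V_0$ at $X'\theta_t$. Hence
$$J_0(\theta)\ge J_0(\theta_t)+\langle v_t,\theta-\theta_t\rangle-\epsilon/2\qquad\text{for all }\theta.$$
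A certificate $\gamma$ of accuracy $\epsilon/2$, together with convexity, shows that $\sum_t\gamma_t\theta_t$ is an $\epsilon$-minimizer. There are $\tilde O(d)$ queries, each costing $\tilde O(N+d+\epsilon^{-3/2})$, and $\tilde O(d^3)$ further operations. ∎
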